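\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Online Optimization in Any Stationary Environment\\ with $O(d)$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}

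\begin{abstract}
A learner repeatedly picks a point $x$ of a convex body in $\R^d$ and is charged the linear loss
with gradient $F(x)$, where $F$ is a fixed, unknown, bounded map. We give a deterministic algorithm
whose regret is $O(d)$ on every interval of time, however long, and we show that this order is
optimal. The map may be discontinuous and non-monotone, and it need not have an equilibrium. Bounds
free of the horizon were known for Lipschitz $F$ and, from online inverse optimization, against a
comparator that is at least as good as the learner in every round. We need neither assumption. The
algorithm extracts weighted certificates from a variable-metric method and pays for each new query
by repeating old ones. It follows that Blackwell approachability against a stationary response has
rate $O(d/T)$ in every norm, that every economy with bounded excess demand can be run forever from a
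finite warehouse, and that coordinated play keeps all regrets bounded in nonsmooth convex games. In
the Euclidean normalization a second algorithm has regret $\sqrt d\,\mathrm{polylog}(T)$, optimal up
to the logarithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Each morning the manager of a market posts prices for $d$ goods. The traders sell and buy what they
like at those prices, and a warehouse absorbs the difference. The manager does not know their
preferences. Prices that clear the market may not exist, and a tiny change of price may cause a jump
in demand. All she can count on is that the same prices always produce the same trades. Can she keep
the market open forever with a warehouse of finite size?

Her task is a case of online linear optimization in which the loss vector is a fixed function of the
decision.

\smallskip
\noindent\textit{Online optimization in a stationary environment.} A nonempty compact convex set
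$K\subseteq\R^d$ is known. A map $F:K\to\R^d$ is hidden, and satisfies
\begin{equation}\label{eq:norm}
  |\ip{F(x)}{u-u'}|\le1\qquad\text{for all }x,u,u'\in K .
\end{equation}
For $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item the learner plays $x_t\in K$;
\item the learner observes $F(x_t)$.
\end{enumerate}
\smallskip

Condition \eqref{eq:norm} only fixes the unit of loss and refers to no particular norm. The regret
on a finite interval $I$ of rounds is
\begin{equation}\label{eq:regret}
  \Reg_I\;:=\;\max_{u\in K}\ \sum_{t\in I}\ip{F(x_t)}{x_t-u},
\end{equation}
and $\Reg_T$ is the case $I=\{1,\dots,T\}$. In the market, $K$ is the simplex of prices, $-F$ is
proportional to the excess demand, and $\Reg_I$ controls the net withdrawal of every good during
$I$. In a game, $F$ lists the players' subgradients. In a saddle-point problem, $\Reg_T/T$ bounds
the duality gap of the average play.

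Any bound that grows with $T$, even logarithmically, allows every finite warehouse to run empty in
the end. So we ask for a bound \emph{uniform in $T$}. Stationarity seems to offer little help. The
values of $F$ at the points played so far say nothing about its value anywhere else, so a
deterministic learner that never plays a point twice faces an unrestricted adversary and has regret
$\Omega(\sqrt T)$. And since $F$ may have no exact solution, even a mixed one, the learner cannot in
general stop trying new points.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Assumption on $F$ & Comparator & Regret & Uniform in $T$ \\
\midrule
Gradient descent \cite{Zinkevich} & none & any & $O(\sqrt{dT})$ & no \\
Optimistic descent \cite{RS13} & Lipschitz & any & grows with $\mathrm{Lip}(F)$ & yes \\
Certificates \cite{NOR}, then repetition & none & any & $O(d\ln(dT))$ & no \\
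Cai et al.\ \cite{Cai26} & has a Minty point & that point & $O(d^{3/2})$ & yes \\
Gupta et al.\ \cite{Gupta26}, Zhou \cite{Zhou26} & has a Minty point & that point & $O(d)$ & yes \\
\midrule
\textbf{This paper} & \textbf{none} & \textbf{any} & $\mathbf{O(d)}$ & \textbf{yes} \\
\addlinespace
Lower bound (Theorem~\ref{thm:lower}) & & & $\Omega(d)$ & \\
\bottomrule
\end{tabular}
\caption{Regret under the normalization \eqref{eq:norm}. Euclidean bounds are translated through
\eqref{eq:john}, where the radius is $R=\sqrt d$. The third row is a direct consequence of the cited
work, although it is not stated there.}
\label{tab:main}
\end{table}

\paragraph{History.} Three lines of work beat $\sqrt T$ here (Table~\ref{tab:main}). The first uses
continuity. If $F$ is Lipschitz, one loss predicts the next, and extragradient and optimistic
methods give bounds that depend on the Lipschitz constant and not on $T$ \cite{Nem04,RS13}. In
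games this idea has led to logarithmic individual regret for smooth convex losses \cite{Farina22},
and recently to constant individual regret in finite games \cite{LFO26,ALM26,SP26}. It gives nothing
when $F$ jumps.

The second assumes a \emph{Minty point}: some $w^*\in K$ with $\ip{F(x)}{x-w^*}\ge0$ for all $x$.
Regret against $w^*$ is the subject of the cutting-plane game of Gollapudi et al.\ \cite{GGKMPS}, to
which online inverse linear optimization reduces. For replies of norm at most $1$ and a domain of
radius $R$, Cai et al.\ \cite{Cai26} obtained $O(dR)$ efficiently and uniformly in $T$, by a
self-normalized variable metric and a trace-power potential. They applied it to nonsmooth convex
minimization, where every minimizer is a Minty point. Sakaue \cite{Sakaue26a} reached the optimal
order $\sqrt d$ for inverse optimization. Gupta et al.\ \cite{Gupta26} obtained $O(R\sqrt d)$ for
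the game in polynomial time, by revoking metric updates, and Zhou \cite{Zhou26} did so with
quadratic work per round. The assumption can be relaxed at a price that grows with its total
violation \cite{Cai26,Sakaue26b}. For a general $F$ that violation can grow linearly in $T$. Even
when a Minty point exists, these bounds do not control the other comparators in \eqref{eq:regret},
which are the ones that matter for a duality gap or a warehouse.

The third line is offline. A cutting-plane method run on an arbitrary $F$ yields weights on its
queries under which the average regret is exponentially small. This is the principle behind accuracy
certificates \cite{NOR}, the ellipsoid against hope \cite{PR08}, and expected variational
inequalities \cite{EVI}. A learner who knows $T$ can spend $O(d\ln(dT))$ rounds finding weights of
accuracy $1/T$ and then repeat the queries in those proportions. We take this as the benchmark for
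general $F$.

\paragraph{Reduction to certificates.} Our learner has two kinds of rounds. A \emph{probe} plays a
point $z_n$ and accepts whatever answer comes back. A \emph{repeat} plays an earlier $z_i$ again and
gets the recorded answer. Probe $i$ defines the affine function
\[
  a_i(u):=\ip{F(z_i)}{z_i-u},\qquad\text{with }|a_i|\le1\text{ on }K.
\]
For a finitely supported vector $y\ge0$ and an affine function $a$, write
\[
  a[y]:=\sum_iy_ia_i,\qquad |y|:=\sum_iy_i,\qquad h(a):=\max_{u\in K}a(u).
\]
The functional $h$ is sublinear. If $z_i$ is played $y_i$ times during $I$, then $\Reg_I=h(a[y])$.
We call a vector $\mu\ge0$ a \emph{certificate} of cost $h(a[\mu])$. The learner's task is to keep
its play counts close, at all times, to a certificate of small cost. The difficulty is that counts
are integers, they cannot decrease, and every probe has count at least one.

It is convenient to fix coordinates. Restrict to the affine hull of $K$ and translate so that
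$0\in K$. By John's theorem a linear map gives $\Ball\subseteq K-K\subseteq\sqrt d\,\Ball$, where
$\Ball$ is the Euclidean unit ball. Applying the inverse transpose to $F$ preserves \eqref{eq:norm}
and \eqref{eq:regret}. So, in addition to \eqref{eq:norm}, we may assume
\begin{equation}\label{eq:john}
  K\subseteq\sqrt d\,\Ball\qquad\text{and}\qquad\|F(x)\|\le1\ \text{ for all }x\in K.
\end{equation}

\subsection{Our Results}\label{sec:results}

Stationarity alone is enough for bounded regret.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given only $K$, satisfies
\[
  \Reg_I\;\le\;1000\,d
\]
for every map $F$ obeying \eqref{eq:norm} and every finite interval $I$ of rounds. In coordinates
satisfying \eqref{eq:john}, round $t$ takes $\mathrm{poly}(d,t)$ real operations and at most one
Euclidean projection onto $K$.
\end{theorem}

The order $d$ is optimal: on the cube, even randomized learners have expected regret $\Omega(d)$
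(Theorem~\ref{thm:lower}). The theorem contains the $O(dR)$ bound of \cite{Cai26}, because in the
cutting-plane game the learner can simulate its repeats, and every simulated round has nonnegative
loss. Section~\ref{sec:apps} derives the consequences for approachability, markets, games and saddle
points.

For the Euclidean ball the lower bound is only $\Omega(\sqrt d)$. A different algorithm matches it
up to logarithms, improving on the benchmark $\min\{\sqrt T,\,d\ln(dT)\}$ by a power of $d$ when,
say, $T=d^2$.

\begin{theorem}\label{thm:euclid}
If $K\subseteq\Ball$ and $\|F\|\le1$, then for each $T\ge2$ there is a deterministic algorithm with
$\Reg_t=O(\sqrt d\,\ln^4T)$ for all $t\le T$.
\end{theorem}

We make no claim about the running time of this second algorithm.

\paragraph{The algorithm.} For Theorem~\ref{thm:main}, the probes are chosen by the revocable
variable-metric method of Gupta et al.\ \cite{Gupta26}, with one change. Their point moves for a
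fixed time in each step. Ours moves for longer when the metric is stiff in the direction received,
which gives probe $i$ a weight $\omega_i\ge1$. After $n$ probes, the state of the method provides an
explicit certificate $\mu^{(n)}$. Whatever the answers were, as long as probing continues,
\begin{equation}\label{eq:three}
  h\bigl(a[\mu^{(n)}]\bigr)=O(d),\qquad
  \mu^{(n)}_i\ge\omega_i/2\quad(i\le n),\qquad
  \sum_{i\le n}\omega_i^{-1/2}=O(d).
\end{equation}
After probe $n$, the learner carries out a fraction of order $\omega_n^{-1/2}/d$ of this certificate
by repeating old probes.

\paragraph{Analysis idea.} A probe is a play made in advance, before any certificate has asked for
it. It is paid for once the fractions carried out put total weight $1$ on it. By the last property
in \eqref{eq:three} the fractions sum to $O(1)$, so together they cost $O(d)$. By the middle
property, fractions summing to $2/\omega_i$ pay for probe $i$, and this leaves only $O(d)$ probes
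unpaid at any time. Carath\'eodory's theorem turns fractional repeats into actual rounds at a
further cost of $O(d)$.

\paragraph{Sources of the techniques.} The continuous move, the revocation rule, the accounting per
metric update and the restriction to surviving updates are from \cite{Gupta26}. Bounding a trace
power through Klein's inequality is from \cite{Cai26}, and a small power also appears in
\cite{Zhou26}. We handle the constraint set as Cutkosky and Orabona do \cite{CO18}, and our rounding
steps are standard linear-dependence arguments \cite{BG81}. The new ingredients are the weights, the
certificates \eqref{eq:three}, and the two repetition schedules.

\section{Regret of the Probe-and-Repeat Algorithm}\label{sec:alg}

We begin with the method that chooses the probes. It receives arbitrary nonzero vectors
$v_1,v_2,\ldots\in\Ball$. It keeps a point $p$ and a set $A$ of \emph{active} indices, which define
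the metric
\[
  H\;=\;I+\sum_{i\in A}\gamma_iv_iv_i^{\top}.
\]
Write $p_n$ for the point at the start of step $n$, and $\|v\|_M=(v^\top Mv)^{1/2}$. The
\emph{displacement} of an active index $i$ is $\Delta_i=\ip{v_i}{p-p_{i+1}}$.

\begin{quote}
\textbf{Algorithm WVM$(\alpha)$.} Start with $p_1=0$ and $A=\emptyset$. In step $n$, receive $v_n$
and move $p$ from $p_n$ with velocity $H^{-1}v_n$. Whenever $|\Delta_i|$ reaches $b_i$,
\emph{revoke} $i$: remove it from $A$ for good and freeze $\Delta_i$. Let $\sigma(\eta)$ be the value
of $\|v_n\|_{H^{-1}}$ at time $\eta$ of the move, after any revocations at that time. Stop at
\[
  \eta_n=\min\bigl\{\eta:\ \eta\,\sigma(\eta)^{4/5}\ge\alpha\bigr\}.
\]
Call the point reached $p_{n+1}$, and add $n$ to $A$ with
\[
  \omega_n=\frac{\eta_n}{\alpha},\qquad s_n=\omega_n^{-5/4},\qquad
  \gamma_n=\frac{1}{16s_n^{2}},\qquad b_n=8\eta_ns_n^{2}.
\]
\end{quote}

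The move has at most $n$ linear pieces. During it $H$ only decreases, and $H\succeq I$. So $\sigma$
is a right-continuous nondecreasing step function with values in $(0,1]$. It follows that $\eta_n$
exists, that $\omega_n\ge1$, and that
\begin{equation}\label{eq:sigma}
  \sigma(\eta)\le s_n\ \text{ for }\eta<\eta_n,\qquad\qquad\sigma(\eta_n)\ge s_n .
\end{equation}
For the first inequality, note that $\sigma(\eta)\le\sigma(\eta')<(\alpha/\eta')^{5/4}$ whenever
$\eta<\eta'<\eta_n$, and let $\eta'\uparrow\eta_n$. Put $q_n=\omega_n^{-1/2}\in(0,1]$ and
$Q_n=\sum_{i\le n}q_i$. The parameters satisfy
\begin{equation}\label{eq:params}
  \eta_n^2s_n^2=\alpha^2q_n,\qquad s_n^{2/5}=q_n,\qquad\gamma_nb_n=\eta_n/2 .
\end{equation}
With the displacements as they stand after step $n$, define
\begin{equation}\label{eq:mu}
  \mu_i^{(n)}:=\frac{\eta_i-\gamma_i\Delta_i}{\alpha}\ \ (i\le n),\qquad\mu^{(n)}_i:=0\ \ (i>n).
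\end{equation}
Since $|\Delta_i|\le b_i$, we have $\mu_i^{(n)}\ge\omega_i/2$ for $i\le n$.

Sections~\ref{sec:ledger} and~\ref{sec:pot} show that $\mu^{(n)}$ is a cheap certificate.
Section~\ref{sec:repeat} schedules the repeats, and Section~\ref{sec:bound} completes the proof of
Theorem~\ref{thm:main}.

\subsection{The certificate inequality}\label{sec:ledger}

The next lemma holds for every $u$, with no condition on the signs of the losses.

\begin{lemma}[Certificate inequality]\label{lem:ledger}
Let $A$ be the active set after step $n$. For every $u\in\R^d$,
\[
  \sum_{i\le n}\mu_i^{(n)}\ip{v_i}{u-p_i}\;\le\;\frac{\|u\|^2}{2\alpha}
  +\alpha\Bigl(2\sum_{i\in A}q_i-Q_n\Bigr).
\]
\end{lemma}

\begin{proof}
Put $r_i=\ip{v_i}{u-p_i}$. During step $i$ let $\xi_i(\eta)=\ip{v_i}{p-p_i}$, and let
$\bar\xi_i=\xi_i(\eta_i)$. We have $\xi_i'=\sigma^2$, so \eqref{eq:sigma} gives
$0\le\xi_i(\eta)\le\eta s_i^2$ on $[0,\eta_i]$.

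On each piece of step $m$, the equation $Hp'=v_m$ reads
\[
  p'+\sum_{i\text{ active}}\gamma_i\Delta_i'\,v_i\;=\;v_m .
\]
Take the inner product with $u-p$. For active $i$ we have $\ip{v_i}{u-p}=r_i-\bar\xi_i-\Delta_i$, so
\[
  -\tfrac12\bigl(\|u-p\|^2\bigr)'+\sum_{i\text{ active}}\gamma_i\Delta_i'\,(r_i-\bar\xi_i-\Delta_i)
  \;=\;r_m-\xi_m(\eta).
\]
Integrate over steps $1,\dots,n$. Each $\Delta_i$ starts at $0$, is continuous, and changes only
while $i$ is active. After rearranging,
\[
  \sum_{i\le n}(\eta_i-\gamma_i\Delta_i)\,r_i
  \;=\;\tfrac12\|u\|^2-\tfrac12\|u-p_{n+1}\|^2+\sum_{i\le n}E_i,
\]
where
\[
  E_i:=\int_0^{\eta_i}\xi_i(\eta)\,d\eta-\gamma_i\bigl(\bar\xi_i\Delta_i+\tfrac12\Delta_i^2\bigr).
\]
By \eqref{eq:params} the integral is at most $\frac12\alpha^2q_i$. If $i\in A$, we use
\[
  \gamma_i\bigl(\bar\xi_i\Delta_i+\tfrac12\Delta_i^2\bigr)\;\ge\;-\tfrac12\gamma_i\bar\xi_i^{\,2}
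  \;\ge\;-\tfrac1{32}\alpha^2q_i
\]
and get $E_i\le\alpha^2q_i$. If $i$ was revoked, then $|\Delta_i|=b_i$, so
\[
  \gamma_i\bigl(\bar\xi_i\Delta_i+\tfrac12\Delta_i^2\bigr)\;\ge\;\gamma_ib_i\bigl(\tfrac12b_i-\bar\xi_i\bigr)
  \;\ge\;\frac{\eta_i}{2}\cdot3\eta_is_i^2\;=\;\tfrac32\alpha^2q_i
\]
and $E_i\le-\alpha^2q_i$. Sum these bounds and divide by $\alpha$.
\end{proof}

\subsection{The metric potential}\label{sec:pot}

To bound $\sum_{i\in A}q_i$ we use the potential $\tr(H^{-1/5})$. The exponent is chosen so that one
update lowers it by a multiple of $s_i^{2/5}=q_i$.

\begin{lemma}[Active indices]\label{lem:pot}
After every step, $\sum_{i\in A}q_i\le85\,d$.
\end{lemma}

\begin{proof}
Fix the active set $A$ after some step. For $i\in A$ let
\[
  X_i=\Bigl(I+\sum_{j\in A,\ j<i}\gamma_jv_jv_j^\top\Bigr)^{-1},\qquad
  Y_i=\bigl(X_i^{-1}+\gamma_iv_iv_i^\top\bigr)^{-1},\qquad\bar s_i=\|v_i\|_{X_i}.
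\]
Every $j\in A$ with $j<i$ was active at the end of move $i$. Hence $\bar s_i\ge\sigma(\eta_i)\ge s_i$
by \eqref{eq:sigma}, and $\gamma_i\bar s_i^2\ge\frac1{16}$.

Klein's inequality states that $\tr f(Y)\le\tr f(X)+\tr\bigl(f'(X)(Y-X)\bigr)$ for $X,Y\succ0$ and
$f$ concave and differentiable on $(0,\infty)$; see \cite[Lemma~2.2]{Cai26}. By Sherman--Morrison,
$X_i-Y_i=\frac{\gamma_i}{1+\gamma_i\bar s_i^2}X_iv_iv_i^\top X_i$. With $f(x)=x^{1/5}$ we obtain
\[
  \tr X_i^{1/5}-\tr Y_i^{1/5}\;\ge\;\frac{\gamma_i\,v_i^\top X_i^{6/5}v_i}{5(1+\gamma_i\bar s_i^2)}
  \;\ge\;\frac15\cdot\frac{\gamma_i\bar s_i^2}{1+\gamma_i\bar s_i^2}\cdot\bar s_i^{\,2/5}
  \;\ge\;\frac{q_i}{85}.
\]
The middle step is Jensen's inequality $v^\top X^{6/5}v\ge(v^\top Xv)^{6/5}$, valid for $\|v\|\le1$.
The left sides telescope over $i\in A$ to at most $\tr I=d$.
\end{proof}

We now connect WVM to the environment. Assume \eqref{eq:john} and take $\alpha=\frac1{18}$. Probe
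$n$ is the Euclidean projection $z_n$ of $p_n$ onto $K$. Let $\nu_n=(p_n-z_n)/\|p_n-z_n\|$, with
$\nu_n=0$ if $p_n\in K$, and give WVM the vector
\[
  v_n=-\tfrac12\bigl(F(z_n)+\nu_n\bigr)\in\Ball .
\]
Since $\|F\|\le1$, we have $\ip{F(z_n)+\nu_n}{p_n-z_n}\ge0$. Also $\ip{\nu_n}{z_n-u}\ge0$ for
$u\in K$. Adding the two inequalities gives
\begin{equation}\label{eq:proj}
  a_n(u)\;\le\;2\ip{v_n}{u-p_n}\qquad\text{for all }u\in K .
\end{equation}

\begin{corollary}[Cost of a certificate]\label{cor:cert}
After every step $n$, $\ h\bigl(a[\mu^{(n)}]\bigr)\le38\,d-Q_n/9$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:proj} with Lemmas~\ref{lem:ledger} and~\ref{lem:pot}, using $\mu^{(n)}\ge0$ and
$\|u\|^2\le d$. The result is $2\bigl(9d+(170d-Q_n)/18\bigr)\le38d-Q_n/9$.
\end{proof}

In particular, if $Q_n$ ever reaches $342d$, the certificate has nonpositive cost and no more probes
are needed.

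\subsection{Scheduling the repeats}\label{sec:repeat}

The learner aims for the fractional play counts $y^{(n)}$ defined by
\begin{equation}\label{eq:plan}
  \Lambda^{(n)}:=\frac1{25d}\sum_{m\le n}q_m\,\mu^{(m)},\qquad
  y^{(n)}_i:=\begin{cases}\max\{1,\Lambda_i^{(n)}\}&i\le n,\\0&i>n.\end{cases}
\end{equation}
Both vectors are coordinatewise nondecreasing in $n$. They differ only at the \emph{unpaid} probes,
those $i\le n$ with $\Lambda^{(n)}_i<1$.

\begin{lemma}[Few unpaid probes]\label{lem:unpaid}
For every $n$, at most $200d$ probes are unpaid. Hence $|y^{(n)}-\Lambda^{(n)}|\le200d$.
\end{lemma}

\begin{proof}
For $m\ge i$ we have $\mu^{(m)}_i\ge\omega_i/2=1/(2q_i^2)$. So an unpaid $i$ satisfies
$\sum_{m=i}^nq_m<50d\,q_i^2$. For $k\ge0$, let $U_k$ be the number of unpaid probes with
$2^{-k-1}<q_i\le2^{-k}$. If $U_k>0$ and $i$ is the earliest of them, then
\[
  U_k\,2^{-k-1}\;\le\;\sum_{m=i}^nq_m\;<\;50d\cdot4^{-k}.
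\]
Thus $U_k\le100d\cdot2^{-k}$, and the sum over $k$ is at most $200d$.
\end{proof}

Fractional counts are converted into rounds by a buffer $\delta\ge0$, initially zero. To
\emph{request} a finitely supported vector $\rho\ge0$, cut it into equal pieces of mass at most $1$
and add them to $\delta$ one at a time. After each piece, if $|\delta|\ge d+2$, do the following.
Replace $\delta$ by a nonnegative vector that is supported on at most $d+2$ past probes and has the
same $|\delta|$ and the same $a[\delta]$. This is possible by Carath\'eodory's theorem, since affine
functions form a space of dimension $d+1$. Some entry $\delta_i$ is now at least $1$. Repeat $z_i$,
and subtract $1$ from $\delta_i$.

\begin{lemma}[Buffer]\label{lem:buffer}
At the end of any round, let $\rho$ be the sum of all pieces added so far. Then the functions $a_i$
of the repeats played so far sum to $a[\rho]-a[\delta]$, and $|\delta|<d+2$.
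\end{lemma}

\begin{proof}
Adding a piece, rewriting $\delta$ and playing a repeat all preserve the identity. A piece raises
$|\delta|$ to less than $d+3$, and if it reaches $d+2$ then a repeat lowers it by $1$.
\end{proof}

\subsection{The regret bound}\label{sec:bound}

Write $e_n$ for the $n$th coordinate vector.

\begin{quote}
\textbf{Algorithm PR.} In stage $n=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt \topsep2pt
\item Probe $z_n$ and form $v_n$. If $v_n=0$, play $z_n$ forever.
\item Run step $n$ of WVM$(\frac1{18})$ and request $y^{(n)}-y^{(n-1)}-e_n\ge0$.
\item If $Q_n\ge342d$, call stage $n$ \emph{final} and request $\mu^{(n)}$ over and over.
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v_n=0$, then $a_n\le0$ on $K$ by \eqref{eq:proj}. The rounds from that probe onward cannot
increase the regret of any interval, so we may disregard them.

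Let $S_T(u)=\sum_{t\le T}\ip{F(x_t)}{x_t-u}$. Suppose round $T$ falls in item 1 or 2 of stage $n$.
The probes and the pieces added so far then sum to
\[
  (1-\theta)\bigl(y^{(n-1)}+e_n\bigr)+\theta\,y^{(n)}\qquad\text{for some }\theta\in[0,1].
\]
By Lemma~\ref{lem:unpaid}, this exceeds $(1-\theta)\Lambda^{(n-1)}+\theta\Lambda^{(n)}$ by a
nonnegative vector of mass at most $200d+1$. In item 3 the same holds with $\theta=1$, after a
nonnegative multiple of $\mu^{(n)}$ is added to both vectors. Since $|a_i|\le1$ on $K$,
Lemma~\ref{lem:buffer} gives
\begin{equation}\label{eq:track}
  \Bigl|S_T-\sum_mc_m(T)\,a[\mu^{(m)}]\Bigr|\;\le\;(200d+1)+(d+2)\;\le\;204\,d\qquad\text{on }K.
\end{equation}
Here each coefficient $c_m(T)\ge0$ is nondecreasing in $T$, and $c_m(T)\le q_m/(25d)$ unless stage
$m$ is final. At $T=0$ the bound holds with all coefficients zero.

Let $I=\{T_0+1,\dots,T_1\}$. Applying \eqref{eq:track} at $T_0$ and $T_1$,
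\[
  \Reg_I\;=\;h(S_{T_1}-S_{T_0})\;\le\;408\,d+\sum_m\bigl(c_m(T_1)-c_m(T_0)\bigr)\,h\bigl(a[\mu^{(m)}]\bigr).
\]
By Corollary~\ref{cor:cert}, a final stage contributes at most $0$ to the sum. Every other
certificate costs at most $38d$, and the $q_m$ of those stages total at most $342d$. Therefore
\[
  \Reg_I\;\le\;408\,d+\frac{342d}{25d}\cdot38d\;<\;1000\,d .
\]

For the running time, stage $n$ starts no earlier than round $n$. Its move has at most $n$ pieces,
each found by linear algebra and a constant number of real powers. Between two rounds at most $d+3$
pieces enter the buffer if requests of mass above $1$ are cut into pieces of mass $1$ and a
remainder, which does not affect the analysis. The Carath\'eodory step is Gaussian elimination. Only
probes need a projection.
\end{proof}

\begin{remark}[Importance of the weights]
With all $\omega_i=1$, as in \cite{Gupta26}, each probe would have to be followed by fractions of
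certificates summing to a constant. Infinitely many probes would then consume infinitely many
certificates. With weights, a probe along a direction that the metric already knows well can be paid
for by a tiny fraction.
\end{remark}

\begin{remark}[The cutting-plane game]
Suppose that $\|w^*\|\le1$ and that every $r_i=\ip{v_i}{w^*-p_i}$ is nonnegative. With
$\alpha=1/(18\sqrt d)$, Lemmas~\ref{lem:ledger} and~\ref{lem:pot} give
$\sum_i\omega_ir_i\le38\sqrt d$ and $\sum_i\omega_i^{-1/2}\le342d$. So WVM keeps the optimal regret
$O(\sqrt d)$ of \cite{Gupta26}. It also reports an upper bound $38\sqrt d/\omega_i$ on each
unobserved loss, and these bounds are summable.
\end{remark}

\section{Further Properties}\label{sec:further}

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:change} allows the environment to
change. Section~\ref{sec:euclid} proves Theorem~\ref{thm:euclid}.

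\subsection{Lower bound}\label{sec:lower}

We adapt the familiar hidden-signs argument (see \cite[Theorem~3.1]{Cai26}) so that the adversary is
a map fixed in advance.

\begin{theorem}\label{thm:lower}
Let $T\ge d/2$. For $K=[-\frac12,\frac12]^d$, every randomized learner has
$\E\Reg_T\ge(d-2)/8$ for some $F$ obeying \eqref{eq:norm}. For $K=\Ball$, every randomized learner
has $\E\Reg_T\ge(d-2)/(4\sqrt d)$ for some $F$ with $\|F\|\le1$.
\end{theorem}

\begin{proof}
Draw $\chi\in\{\pm1\}^d$ uniformly. Let $F(x)=\chi_je_j$ for the first $j$ with $\chi_jx_j\ge0$, and
$F(x)=0$ if there is none. Take $u=-c\chi$, with $c=\frac12$ for the cube and $c=1/\sqrt d$ for the
ball. Against $u$, a round with $F(x_t)\ne0$ contributes at least $c$, and the other rounds
contribute $0$.

The answer $\chi_je_j$ reveals exactly $\chi_1,\dots,\chi_j$, and the answer $0$ reveals all signs.
Given the history, the unrevealed signs are independent and uniform. The search for $j$ passes each
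of them with probability at most $\frac12$, so a round reveals at most $2$ new signs in expectation.
By Markov's inequality, $\Pr[F(x_t)=0]\le2t/d$. Thus
$\E\Reg_T\ge c\sum_{t\le d/2}(1-2t/d)\ge c(d-2)/4$, and some fixed $\chi$ does at least as well as
the average.
\end{proof}

\subsection{Changing environments}\label{sec:change}

The proof of Theorem~\ref{thm:main} used stationarity in one way only: a repeat returns the recorded
answer. The learner can see when this fails.

\begin{proposition}\label{prop:change}
Suppose round $t$ is answered by a map $F_t$ obeying \eqref{eq:norm}, and $F_{t+1}\ne F_t$ for at
most $k$ values of $t$, chosen adversarially. Restart PR after every repeat whose answer differs from
the record. Then $\Reg_I\le(k+1)(1000d+1)$ for every $I$, without knowledge of $k$.
\end{proposition}

\begin{proof}
A run that ends in a restart contains a probe and a repeat with different answers, and hence
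contains a change. So there are at most $k+1$ runs. The proof of Theorem~\ref{thm:main} applies to
each run up to its failed repeat, and that round costs at most $1$.
\end{proof}

In particular, $k$ arbitrarily corrupted rounds leave the regret at $O(d(k+1))$. Some form of
repeatability is necessary, since independent random answers force regret $\Omega(\sqrt T)$.

\subsection{The Euclidean case}\label{sec:euclid}

Let $K\subseteq\Ball$ and $\|F\|\le1$, so that each $a_i$ is $1$-Lipschitz and $|a_i|\le2$ on $K$.
Put $L=\lceil\log_2T\rceil$. We can no longer afford $O(d)$ unpaid probes. Instead we arrange that
every dyadic block of probes has its own certificate with nearly uniform weights. When two blocks
merge, a small increase in all their counts is then enough to switch to the certificate of the union.

\begin{lemma}[Dyadic certificates]\label{lem:dyadic}
Let $\varepsilon\in(0,1]$. Probes $z_1,\dots,z_{2^L}$ can be chosen online so that every dyadic
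interval $J\subseteq\{1,\dots,2^L\}$ has weights $w^J\in[1-\varepsilon,1+\varepsilon]^J$ with
$h(a[w^J])\le B$, where $B=O\bigl((\sqrt{dL}+L)/\varepsilon\bigr)$.
\end{lemma}

\begin{proof}
We run continuous exponential weights on each interval and combine the copies multiplicatively, as in
strongly adaptive learning \cite{DGS15}. Let $\phi(r)=r-\varepsilon|r|$, which is concave and
$2$-Lipschitz. Put $N=dL$, $\beta=\varepsilon/8$ and $\lambda=c\,\varepsilon\sqrt N$, with $c$ a
small absolute constant. Let $\pi_0$ be the probability measure on $K$ with density proportional to
$e^{-N\|u\|^2}$ in the affine hull of $K$. Before probe $n$, define
\[
  G_J(u)=\sum_{i\in J,\ i<n}\phi(a_i(u)),\qquad
  \Phi_J=\frac1\lambda\ln\E_{\pi_0}e^{\lambda G_J},\qquad\pi_J\propto e^{\lambda G_J}\pi_0 .
\]
Let $z_n$ be the average of the means of the $\pi_J$ over $J\ni n$, with weights proportional to
$e^{\beta\Phi_J}$.

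Fix $J\ni n$. Let $X=a_n(u)$ for $u\sim\pi_J$, with mean $m_J$ and standard deviation $\varsigma$.
Since $G_J$ is concave, $X$ is log-concave, and the Brascamp--Lieb inequality \cite{BL76} gives
$\varsigma\le(2N)^{-1/2}$. By Borell's lemma \cite{Borell}, a nonconstant log-concave variable
satisfies $\E|X-m_J|\ge c_0\varsigma$ and $\E\exp(c_0|X-m_J|/\varsigma)\le2$, for an absolute
constant $c_0>0$. The first bound gives $\E|X|\ge c_0\varsigma/2$. The second shows that
$\phi(X)-\E\phi(X)$ is subexponential at scale $O(\varsigma)$. As $\lambda\varsigma\le c\varepsilon$,
for $c$ small enough the increase of $\Phi_J$ is
\[
  \frac1\lambda\ln\E e^{\lambda\phi(X)}\;\le\;m_J-\varepsilon\E|X|+O(\lambda\varsigma^2)
  \;\le\;m_J-\frac\varepsilon2\E|X|\;\le\;m_J-\frac\varepsilon2|m_J| .
\]
The same conclusion is immediate if $X$ is constant. Now $\beta|m_J|\le\varepsilon/4$, and
$e^{r-r^2}\le1+r$ for $r\ge-\frac12$. So $e^{\beta\Phi_J}$ is multiplied by at most $1+\beta m_J$.
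By the choice of $z_n$, the sum $\sum_{J\ni n}e^{\beta\Phi_J}m_J$ is a multiple of $a_n(z_n)=0$.
Hence $\sum_Je^{\beta\Phi_J}$ never increases. It starts below $2^{L+1}$, so $\Phi_J\le(L+1)/\beta$
at all times.

For $u\in K$, the set $(1-2^{-L})u+2^{-L}K$ has $\pi_0$-measure at least $2^{-dL}e^{-N}\ge e^{-2N}$,
and $G_J\ge G_J(u)-4$ on it. Therefore
\[
  \max_KG_J\;\le\;4+\frac{2N}{\lambda}+\frac{L+1}{\beta}\;=:\;B .
\]
Once $J$ is complete, $G_J(u)$ is the minimum of $a[w](u)$ over
$w\in[1-\varepsilon,1+\varepsilon]^J$. The minimax theorem yields $w^J$.
\end{proof}

We also need Euclidean rounding in place of the buffer.

\begin{lemma}[Rounding and ordering]\label{lem:round}
Let $f_1,\dots,f_m\in\R^D$ have norm at most $\kappa$.
\begin{enumerate}
\itemsep0pt
\item[(a)] For every $y\in\R^m$ there are $k_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ with
      $\|\sum_i(k_i-y_i)f_i\|\le\kappa\sqrt D$.
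\item[(b)] The $f_i$ can be ordered so that every partial sum is within $O(\kappa\sqrt D\ln(2m))$ of
      the segment from $0$ to $\sum_if_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) While more than $D$ entries of $y$ are fractional, move them along a linear dependence among
their vectors until one becomes an integer. Round the remaining entries independently and without
bias. The expected squared error is at most $\kappa^2D/4$.

(b) Pair the vectors, and apply (a) to the differences within pairs, with all $y_i=\frac12$. This
splits the family into two parts of size at most $\lceil m/2\rceil$, each with sum within
$O(\kappa\sqrt D)$ of half the total. Order each part recursively and concatenate. Every level of
the recursion adds $O(\kappa\sqrt D)$ to the deviation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Identify an affine function with its coefficient vector in $\R^{d+1}$. Then $\|a_i\|\le\sqrt2$, and
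$h$ is $\sqrt2$-Lipschitz. Choose the probes by Lemma~\ref{lem:dyadic} with $\varepsilon=1/(4L)$. At
most $2^L$ probes are needed in $T$ rounds.

For a complete dyadic interval $J$ of length $2^\ell$, round $2(L+\ell)w^J$ to an integer vector
$k^J$ by Lemma~\ref{lem:round}(a). Since $2(L+\ell)\varepsilon\le1$,
\[
  \bigl|k^J_i-2(L+\ell)\bigr|\le1\quad(i\in J),\qquad\qquad h(a[k^J])\le B':=4LB+O(\sqrt d).
\]
So $k^J_i\ge1$, and $k^J_i$ is at least the count assigned to $i$ by the half of $J$ that contains
it. After probe $n$, take the dyadic intervals $J$ ending at $n$, from shortest to longest. For each
one, raise the play counts on $J$ to $k^J$, ordering the repeats by Lemma~\ref{lem:round}(b).

Just before and just after each such operation, the probes are partitioned into at most $L+2$
blocks. Each block is a dyadic interval $J$ with counts $k^J$, or the newest probe with count $1$.
At those times the regret is at most $(L+2)B'$. An operation has $O(2^L)$ repeats, so during it the
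sum of the played functions stays within $O(\sqrt d\,L)$ of the segment joining two such states. As
$h$ is convex and Lipschitz, the regret never exceeds
\[
  (L+2)B'+O(\sqrt d\,L)\;=\;O\bigl(\sqrt d\,L^{7/2}+L^4\bigr).\qedhere
\]
\end{proof}

On the ball, the best bound uniform in $T$ therefore lies between $\Omega(\sqrt d)$ and $O(d)$. We
have not been able to close this gap. By Theorem~\ref{thm:euclid}, a lower bound of order
$d^{1/2+c}$ with $c>0$ would require a horizon exponential in a power of $d$.

\section{Applications to Approachability, Markets and Games}\label{sec:apps}

Each application is a choice of $K$ and $F$ in Theorem~\ref{thm:main}. All the bounds hold on every
interval of rounds.

\paragraph{Approachability.} Blackwell's theorem \cite{Blackwell} drives an average vector payoff to
a convex target at rate $T^{-1/2}$, provided that every halfspace containing the target can be
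forced. When the payoff is a fixed, unknown function of the action, the rate improves to $1/T$.

\begin{corollary}\label{cor:black}
Give $\R^d$ any norm. Let $C$ be a nonempty closed convex subset of its unit ball, and let $\psi$ be
an unknown map from actions to that ball. Suppose that for each $\theta$ the learner knows an action
$y(\theta)$ with $\ip{\theta}{\psi(y(\theta))}\le\max_{c\in C}\ip{\theta}{c}$. Observing only its
payoffs, the learner can choose actions $y_t$ such that
\[
  \dist\Bigl(\frac1{|I|}\sum_{t\in I}\psi(y_t),\ C\Bigr)\;\le\;\frac{4000\,d}{|I|}
  \qquad\text{for every }I .
\]
\end{corollary}

\begin{proof}
We use the standard reduction to regret (cf.\ \cite{ABH11}). Let $K$ be the dual unit ball, and let
$c(\theta)\in C$ maximize $\ip{\theta}{\cdot}$. The map
$F(\theta)=\frac14\bigl(c(\theta)-\psi(y(\theta))\bigr)$ obeys \eqref{eq:norm}, and
$\ip{F(\theta)}{\theta}\ge0$. With $y_t=y(\theta_t)$, the norm of
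$\sum_{t\in I}\bigl(\psi(y_t)-c(\theta_t)\bigr)$ is therefore at most $4\Reg_I$. The average of the
$c(\theta_t)$ lies in $C$.
\end{proof}

One case is herding \cite{Welling}. There $C$ is a single point in the convex hull of a compact set
$Y$, the map $\psi$ is the identity, and $y(\theta)$ minimizes $\ip{\theta}{\cdot}$ over $Y$. The
classical $1/T$ bounds have constants that depend on a finite set $Y$ \cite{BlockLevin} or on the
distance from the target to the boundary \cite{BLO12}, and the discrepancy method of \cite{HS14}
works from an explicit list of $Y$. Corollary~\ref{cor:black} needs one linear optimization per
round, and its constant depends only on $d$.

\paragraph{Markets.} Let $K$ be the simplex of prices and $Z:K\to[-1,1]^d$ the daily excess demand.
Assume only that the traders respect their budgets, so that $\ip{p}{Z(p)}\le0$. T\^atonnement need
not converge in this generality \cite{Scarf}, and its analysis in ongoing markets with warehouses
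uses structure such as gross substitutes \cite{CF08}. The manager of Section~\ref{sec:intro} can
succeed without convergence.

\begin{corollary}\label{cor:market}
Suppose the warehouse holds $2000d$ units of each good, starts full, and discards overflow. Observing
only the daily excess demand, the manager can set prices so that no stock ever becomes negative.
\end{corollary}

\begin{proof}
Take $F=-Z/2$. For every good $j$ and interval $I$,
\[
  \sum_{t\in I}Z_j(p_t)\;\le\;\sum_{t\in I}\ip{Z(p_t)}{e_j-p_t}\;\le\;2000\,d .
\]
Apply this to the days since the stock of good $j$ was last full.
\end{proof}

\paragraph{Games.} Consider $n$ players with compact convex strategy sets $K_j\subseteq\R^{d_j}$ and
losses $\ell_j(x_j,x_{-j})$ that are convex in $x_j$. At a profile $x$, player $j$ receives a
subgradient $g_j(x)$ in her own variable, with $|\ip{g_j(x)}{u-u'}|\le1$ for $u,u'\in K_j$. We assume
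no smoothness, and no continuity in the opponents' strategies.

\begin{corollary}\label{cor:games}
A coordinator who sees only the subgradients at the profiles played can choose profiles $x^t$ such
that, for every player $j$ and every interval $I$,
\[
  \sum_{t\in I}\ell_j(x^t)-\min_{u\in K_j}\sum_{t\in I}\ell_j(u,x^t_{-j})\;\le\;2000\Bigl(n+\sum_id_i\Bigr).
\]
\end{corollary}

\begin{proof}
Let $K$ consist of the vectors $z=(\lambda_j,\lambda_jx_j)_{j\le n}$, with $\lambda$ a probability
vector and $x_j\in K_j$. This set is compact and convex. At $z$, play the profile $x$, using a fixed
default strategy where $\lambda_j=0$, and put
$F(z)=\frac12\bigl(-\ip{g_j(x)}{x_j},\,g_j(x)\bigr)_{j\le n}$. For
$z'=(\lambda_j',\lambda_j'u_j)_j\in K$,
\[
  \ip{F(z)}{z-z'}=\tfrac12\sum_j\lambda'_j\ip{g_j(x)}{x_j-u_j}\in[-\tfrac12,\tfrac12],
\]
so \eqref{eq:norm} holds. Take $\lambda'=e_j$ in \eqref{eq:regret} and use convexity.
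\end{proof}

Thus the empirical distribution of any $T$ consecutive profiles is an
$O\bigl((n+\sum_id_i)/T\bigr)$-approximate coarse correlated equilibrium. This covers far more games
than \cite{Farina22,LFO26,ALM26,SP26}, but those dynamics are uncoupled, while ours pool the
subgradients. We do not know whether the pooling can be avoided.

\paragraph{Saddle points.} Finally, let $f(x,y)$ be convex--concave and $G$-Lipschitz on a product
$K$ of compact convex sets, with diameter $R$ and total dimension $d$. Let $F$ be a fixed selection
of $(\partial_xf,-\partial_yf)$ of norm $O(G)$. By convexity, the duality gap of the plain average of
the queries in $I$ is at most $\Reg_I/|I|$. After rescaling $F$, Theorem~\ref{thm:main} gives
\[
  \max_yf(\bar x_I,y)-\min_xf(x,\bar y_I)\;=\;O\Bigl(\frac{d\,GR}{|I|}\Bigr).
\]
This is the rate that \cite[Section~4]{Cai26} proves for minimization, now for nonsmooth minimax
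problems and for every window of queries.

\end{document}
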